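# Parallel Lower Bounds for Knapsack Problems Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that deciding subset-sum on $n$ items of $O(n)$ bits takes time $\Omega(\sqrt{n\log n})$ in Mulmuley's PRAM model without bit operations, with up to $2^{n^{1/2-\gamma}}$ processors for any fixed $\gamma>0$. The same bound, with $\log\frac1\varepsilon$ in place of $n$, holds for approximating knapsack to ratio $1+\varepsilon$. This answers a question of Buhrman, Loff and Torenvliet, raises their exponent from $1/4$ to $1/2$, and exceeds what can be proven from degrees alone. We also show that a lower bound of $n^{1/2+\gamma}$, against non-uniform machines with $2^{n^\gamma}$ processors, would give a $2^{n^{\Omega(1)}}$ arithmetic-circuit lower bound for a family of multilinear polynomials whose coefficients are computable in the counting hierarchy.

**Keywords** Knapsack problem · Subset-sum · PRAM without bit operations · Wronskians · Arithmetic circuits

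## 1 Introduction

Knapsack can be approximated to ratio $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. It is natural to ask how much *parallel* time this precision costs. The question can be attacked unconditionally in Mulmuley's PRAM without bit operations [13], whose processors add, multiply and compare integers at unit cost.

Buhrman, Loff and Torenvliet [3] proved that time $(\log\frac1\varepsilon)^{1/4}/a$ does not suffice with $2^{(\log\frac1\varepsilon)^{1/4}/a}$ processors, for some constant $a$. For exact knapsack, with $n$ items of $O(n^2)$ bits, they give a bound of $\sqrt n/a$ with $2^{\sqrt n/a}$ processors. Sen [17] had obtained the latter bound for the decision version of subset-sum, with no limit on the bit-length. Two questions are left open in [3]. Is the decision version hard when the bit-length is small? And can one close the gap to their approximation algorithm, which takes time $O(\log n)$ on $(1/\varepsilon)^{\log n}$ processors?

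We answer the first question and narrow the gap in the second.

**Theorem 1** *For every $0<\gamma<\frac12$ there is a constant $a$ such that the following hold in Mulmuley's model, for all large enough $n$ and $\ell=\log\frac1\varepsilon$.*

1. *Subset-sum with $n$ items and bit-length $n+1$ cannot be decided in time $\sqrt{n\log n}/a$ using $2^{n^{1/2-\gamma}}$ processors.*
2. *Knapsack cannot be approximated to ratio $1+\varepsilon$ in time $\sqrt{\ell\log\ell}/a$ using $2^{\ell^{1/2-\gamma}}$ processors, even on instances with at most $\ell$ items of at most $\ell$ bits.*

Our hard instances merely encode the parity of the capacity. Parity is known to need time $\Omega(\sqrt n)$ in this model (see [3, Section 2.2]), so this encoding alone gives the exponent $1/2$. The difficulty is in passing the square root. Mulmuley's argument counts the tested polynomials and bounds their degree at step $i$ by $2^i$. We prove that this information cannot give more than $O(\sqrt n)$ for subset-sum, even with polynomially many processors (Observation 1). Later work [16] extended his method to further instructions, but we know of no earlier $\omega(\sqrt n)$ bound, for parity or subset-sum, against arbitrary polynomially many processors.

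Our proof shows that a machine cannot exploit its full degree at every step. Over a short run of steps, everything it tests lies in a vector space of small dimension, and Wronskians let us pay for the degree only once per run. Wronskians were used to count real zeros of restricted arithmetic circuits by Koiran, Portier and Tavenas [12].

To see how much further such bounds can go, we give an algorithm whose running time depends on the formula depth of one polynomial.

**Theorem 2** *There is a family $(F_n)$ of multilinear polynomials in $n^{O(1)}$ variables, with coefficients in $\{-1,0,1\}$ computable in the counting hierarchy, that has the following property. If $F_n$ has a formula of depth $D\ge\log n$ over $\mathbb Q$, then a non-uniform machine with $2^{O(D)}$ processors, given $n$ items of arbitrary bit-length, can*

1. *solve knapsack and subset-sum exactly in time $O(\sqrt{nD}+D)$;*
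2. *approximate knapsack to ratio $1+\varepsilon\le\frac32$ in time $O\big(\sqrt{D\log n\log(n/\varepsilon)}+D\log n\big)$.*

Consequently, improving the first part of Theorem 1 by more than a polylogarithmic factor would show that the permanent has no quasi-polynomial-size circuits over $\mathbb Z$. Improving it by a polynomial factor would show that $F_n$ needs circuits of size $2^{n^{\Omega(1)}}$. The same goes for the second part, on instances with $\ell^{O(1)}$ items. Super-polynomial circuit lower bounds for the permanent were announced in 2026 (see [18]). As far as we know they are only quasi-polynomial, and both of these conclusions remain open.

Theorem 2 is in the spirit of the transfer theorems of Koiran and Perifel [10, 11], which concern sequential polynomial time. It combines their treatment of large products, which builds on Bürgisser [4], with Grigoriev's product tests [6] and the comparison queries of Kane, Lovett and Moran [9]. The new point is that one batch of repeated squarings can serve all later tests.

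Section 2 fixes the definitions. We prove Theorem 2 in Section 3, and Theorem 1 in Section 4. The two proofs are independent.

## 2 Preliminaries

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. "First" always means lexicographically first.

### 2.1 The Parallel Model

We use the model as presented in [3]. A *machine* has $P$ processors and shared integer registers, which initially hold the input or zero. In one step, each processor either executes $u\leftarrow u'\circ u''$, where $\circ\in\{+,-,\times\}$ and the operands are registers or constants, or branches on whether a register is positive. Write conflicts are resolved by priority.

Machines are non-uniform: the program may depend on $n$ and $\varepsilon$. For decision problems we assume, at the cost of $O(1)$ steps, that the answer is determined by the instruction at which the machine halts.

### 2.2 Knapsack and Subset-Sum

A knapsack instance consists of positive integer values $v(i)$ and weights $w(i)$, for $i\in[n]$, and a capacity $W$. Write $w(I)=\sum_{i\in I}w(i)$, and likewise $v(I)$. The optimum is $\mathrm{opt}=\max\{v(I): w(I)\le W\}$. To approximate it to ratio $1+\varepsilon$ is to output a number between $\mathrm{opt}/(1+\varepsilon)$ and $\mathrm{opt}$. Subset-sum asks whether $w(I)=W$ for some $I$.

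### 2.3 The Counting Hierarchy and Explicit Polynomials

The counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$. We call a function on strings *explicit* if its output has polynomial length and its bits can be decided in $\mathsf{CH}$. Explicit functions are closed under composition. They are also closed under quantifying over, counting, and finding the first of the polynomial-length strings that satisfy an explicit predicate.

A family $(G_k)$ is *explicit* if $G_k$ is a multilinear polynomial in $k^{O(1)}$ variables, with coefficients in $\{-1,0,1\}$ that are an explicit function of $1^k$ and the monomial. Circuits and formulas have fan-in 2. We use three known facts.

* **Large sums and products** ([4], see also [11]). Let $N(z,i)$ be integers of bit-length $2^{|z|^{O(1)}}$, indexed by strings $i$ of length $|z|^{O(1)}$. If their signs and bits can be decided in $\mathsf{CH}$, with bit positions given in binary, then the same holds for $\sum_iN(z,i)$ and $\prod_iN(z,i)$.
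* **Completeness of the permanent** [19, 20]. The permanent of 0–1 matrices is $\#\mathsf P$-complete. If a formula over $\mathbb Q$ has size $s$, then its sum over all 0–1 assignments to some of its variables is the permanent of a matrix of order $s^{O(1)}$, whose entries are variables and rationals.
* **Depth reduction** [21]. A polynomial of degree at most $\Delta\ge2$ with a circuit of size $s$ over $\mathbb Q$ has a formula of depth $O(\log(s\Delta)\log\Delta)$.

## 3 Parallel Algorithms from Shallow Formulas

For now, we allow a machine to *call* finitely many explicit families. A call supplies register contents as arguments to a member of a family, and returns the sign of the result. A *round* consists of polynomially many simultaneous calls to members of polynomial index, together with $O(1)$ ordinary steps. Strings are stored one bit per register. Size parameters are always passed to explicit functions in unary.

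### 3.1 What One Round Can Do

**Lemma 1** *Every explicit function can be computed in one round.*

*Proof* For a string $z$, let $M_z=\prod_{i:z_i=1}X_i\prod_{i:z_i=0}X'_i$. If $X$ is a 0–1 vector and $X'_i=1-X_i$, then $M_z$ is 1 when $X=z$ and 0 otherwise. For an explicit $f$, the polynomials $\sum_{|z|=k}\sum_j f(z)_jM_zZ_j$ form an explicit family. Setting $Z$ to the $j$-th unit vector gives the $j$-th output bit. □

The next lemma adapts the constructions of [4] and [11, Lemma 4].

**Lemma 2** *Let $p_{z,i}$, for $i\in[2^r]$, be integer affine forms in $m$ variables, given by an explicit function of $(z,i)$, where $z$ includes $m$ and $r$ in unary. There is $\kappa=r+O(\log|z|)$ such that the sign of $\prod_ip_{z,i}(x)$ can be computed in one round from $z$, the powers $x_i^{2^j}$ for $j\le r$, and the numbers $2^{2^j}$ for $j<\kappa$.*

*Proof* Write the product as $\Pi_z(x)=\sum_\alpha c_\alpha x^\alpha$, with $\alpha\in\{0,\dots,2^{r+1}-1\}^m$. Each factor has coefficients of $|z|^{O(1)}$ bits. So we can choose $K=2^\kappa$, with $\kappa$ as stated, such that all $|c_\alpha|<2^{K-1}$.

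Put $\langle\alpha\rangle=\sum_i\alpha_i2^{(r+1)(i-1)}$ and $\xi_i=2^{K2^{(r+1)(i-1)}}$. The integer
$$\Pi_z(\xi)+\sum_\alpha2^{K-1+K\langle\alpha\rangle}=\sum_\alpha(c_\alpha+2^{K-1})\,2^{K\langle\alpha\rangle}$$
is built from large sums and products, so its bits can be decided in $\mathsf{CH}$. Its digits in base $2^K$ are the numbers $c_\alpha+2^{K-1}$. Hence $c_\alpha=\sum_{k<K}\beta(z,\alpha,k)2^k$ for an explicit function $\beta$ with values in $\{-1,0,1\}$.

Let $k_j$ and $\alpha_{ij}$ denote the bits of $k$ and $\alpha_i$. Summing over all $z$ of a given length, the polynomials
$$\sum_{z,\alpha,k}\beta(z,\alpha,k)\,M_z\prod_jZ_j^{k_j}\prod_{i,j}Y_{ij}^{\alpha_{ij}}$$
form an explicit family. Select $z$ as in Lemma 1, and set $Z_j=2^{2^j}$ and $Y_{ij}=x_i^{2^j}$. The value is then $\Pi_z(x)$. □

### 3.2 Replacing the Input by Small Numbers

**Definition 1** A *list* is a sequence of integer linear forms $h_a$ in $m$ variables, for $a\in\{0,1\}^B$, with coefficients of absolute value at most $2^m$. We require $h_a$ to be a fixed explicit function of $a$ and of a string called the *name* of the list. Both $B$ and the length of the name are bounded by a fixed polynomial in $m$. A *proxy* for $x\in\mathbb Z^m$ is a vector $y\in\mathbb Z^m$ such that $h_a(y)$ and $h_a(x)$ have the same sign (negative, zero or positive) for every $a$.

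Frank and Tardos [5] compute small proxies sequentially. We compute them in few rounds.

**Theorem 3** *Let $1\le t\le m$. After $O(t+\log m)$ steps of preprocessing on $x$, a machine with $m^{O(1)}$ processors, given the name of a list, finds a proxy for $x$ in $O(1+B/t)$ rounds. The preprocessing does not depend on the name. The bit-length of the proxy is bounded by an absolute polynomial in $m$.*

*Proof* For a set $S$ of indices, let $H_S=\{\pm h_a:a\in S\}$, and let $H$ be the set of all the forms $\pm h_a$. For $C\subseteq H$, put
$$C^*=\{\pm g:g\in C\}\cup\{g-g':g,g'\in C\}.$$
Write $y\sim_Cy'$ if every form in $C^*$ has the same sign at $y$ and at $y'$.

For integer $y$, the condition $y\sim_Hx$ is a feasible system of constraints $g(y)=0$, $g(y)\ge1$ and $g(y)\le-1$, with $O(m)$-bit coefficients. It has a rational solution of bit-length $m^{O(1)}$ [15, Chapter 10], and we may clear denominators. So there is a box $\mathcal Y$ of integer vectors of $m^{O(1)}$ bits, depending only on $m$, in which every $x$ has a representative $\tilde x\sim_Hx$.

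For $y\in\mathcal Y$, define the set of *unsettled* indices by
$$U(C,y)=\{a:\text{the sign of }h_a\text{ is not constant on }\{y'\in\mathcal Y:y'\sim_Cy\}\}.$$
The machine maintains a pair $(C,y)$ with $y\sim_Cx$, starting from $(\emptyset,0)$. Once $U(C,y)$ is empty, $y$ is a proxy, because $\tilde x\sim_Cy$. We will shrink this set by a factor of $2^t$ in each phase.

The first ingredient is the pigeonhole argument of [9].

*Claim 1* There is $d=O(m^2)$ such that, for all $S$ and $y\in\mathcal Y$, some $C'\subseteq H_S$ of size at most $d$ has $U(C',y)\cap S=\emptyset$.

Go through the forms of $H_S$ that are positive at $y$, in non-decreasing order of their value there. Keep a form if its sign is not settled by the forms kept before it. Let $g_1,\dots,g_e$ be the kept forms, and put $f_j=g_j-g_{j-1}$ for $j\ge2$.

The subset sums of $f_2,\dots,f_e$, as coefficient vectors, take at most $(e2^{m+2})^m$ values. If $2^{e-1}$ exceeds this number, two of the sums coincide. Then for some $k\ge2$ we have $f_k=\sum_{2\le j<k}\eta_jf_j$ with $\eta_j\in\{-1,0,1\}$, and so
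$$g_k=g_1+\sum_{2\le j<k}(1+\eta_j)f_j .$$
Every $y'\sim_{\{g_1,\dots,g_{k-1}\}}y$ has $g_1(y')>0$ and $f_j(y')\ge0$ for $j<k$. It therefore has $g_k(y')>0$, and $g_k$ would not have been kept. We conclude that $e=O(m^2)$.

The kept forms settle all positive forms of $H_S$, and hence all negative ones. Adding a maximal linearly independent set of forms of $H_S$ that vanish at $y$ proves the claim.

Now let $U=U(C,y)$ be non-empty. An affine map $\phi:\mathbb F_2^{t+2}\to\mathbb F_2^B$ selects $2^{t+2}$ elements of $U$: read each value of $\phi$ as an integer, reduce it modulo $|U|$, and take the element of that rank.

*Claim 2* There are $m^{O(1)}$ affine maps whose selected elements form a set $S$ with the following property. Whenever $C'\subseteq H$, $|C'|\le d$, $y'\in\mathcal Y$, and $U\cap U(C',y')$ has more than $2^{-t}|U|$ elements, this set meets $S$.

A random map selects pairwise independent elements. Each of them equals any given member of $U$ with probability greater than $1/(2|U|)$. A set of the stated size thus receives more than 2 hits in expectation, and by Chebyshev's inequality it is missed with probability less than $1/2$. There are only $2^{m^{O(1)}}$ pairs $(C',y')$, so independent repetition and a union bound prove the claim.

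Take the first such tuple of maps, and put $A=C\cup H_S$. We will always have $|C|\le d(B+1)$. So we can enumerate $A^*$, with repetitions, as $g_1,\dots,g_{2^r}$, for a fixed $r=2t+O(\log m)$. To learn all of their signs with few tests, we use the small-bias sets of [1]. For $u,v\in\mathbb F_{2^{r+1}}$, viewed also as bit vectors, let
$$R_{u,v}=\{i\in[2^r]:\langle u^i,v\rangle=1\}.$$
Let $\pi_{u,v}(x)$ be the parity of the number of $i\in R_{u,v}$ with $g_i(x)<0$.

*Claim 3* There are $\lceil5\log|\mathcal Y|\rceil$ pairs $(u,v)$ such that any $y',y''\in\mathcal Y$ with the same parities $\pi_{u,v}$ satisfy $y'\sim_Ay''$.

Suppose $y'\not\sim_Ay''$. Since $A^*$ is closed under negation, there is an $i$ for which exactly one of $g_i(y')$ and $g_i(y'')$ is negative. The sum of $u^i$ over all such $i$ is a non-zero polynomial of degree at most $2^r$, so it is non-zero for at least half of all $u$. Hence a random pair $(u,v)$ separates $y'$ from $y''$ with probability at least $1/4$. As $(3/4)^5<1/4$, a union bound proves the claim.

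A phase now consists of three rounds.

(1) Compute the first maps satisfying Claim 2 and the first pairs satisfying Claim 3.

(2) For each of these pairs, find the sign of
$$\prod_{i\in R_{u,v}}\big(2g_i(x)+1\big).\tag{1}$$
The factors are odd integers, and are negative exactly when $g_i(x)<0$. So this sign gives $\pi_{u,v}(x)$.

(3) Compute the first $y'\in\mathcal Y$ with these parities, and the first $C'$ satisfying Claim 1 for $S$ and $y'$. Replace $(C,y)$ by $(C\cup C',y')$.

The functions in rounds (1) and (3), and the map giving $g_i$, are defined by a constant number of nested quantifiers, counts and searches over strings of polynomial length. They are therefore explicit. Lemma 1 implements rounds (1) and (3). Lemma 2 implements round (2), with the factor 1 for $i\notin R_{u,v}$. The powers it requires are the same in all phases, and the preprocessing computes them by repeated squaring.

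The vector $y'$ exists, since $\tilde x$ is a candidate, and Claim 3 gives $y'\sim_Ax$. Thus the invariant is preserved. Moreover $y'\sim_Cy$, so
$$U(C\cup C',y')\subseteq U\cap U(C',y').$$
The right-hand side misses $S$, so by Claim 2 it has at most $2^{-t}|U|$ elements. After at most $\lfloor B/t\rfloor+1$ phases no index is unsettled. □

### 3.3 Solving and Approximating Knapsack

*Proof of Theorem 2* The two algorithms below call finitely many explicit families $G^{(i)}$, at indices at most $n^c$ for some constant $c$. Define
$$F_n=\sum_i\sum_{k\le n^c}Z_{ik}\,G^{(i)}_k,$$
where the $Z_{ik}$ are new variables. This family is explicit, and every call is an evaluation of $F_n$. We evaluate the given formula with $O(1)$ processors per gate, keeping numerators and positive denominators separately. A round then takes $O(D)$ steps on $n^{O(1)}2^D=2^{O(D)}$ processors.

*Exact solution.* Apply Theorem 3 to $x=(v,w,W)$ and the list of all forms with coefficients in $\{-1,0,1\}$, for which $B=O(n)$. The proxy has the same feasible sets as $x$, the same sets of weight exactly $W$, and the same ordering of sets by value. One more round therefore decides subset-sum and finds an optimal set, whose value we add up in $O(\log n)$ steps. The total time is $O(t+(1+n/t)D)$. Take $t=\min(n,\lceil\sqrt{nD}\rceil)$.

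*Approximation.* Set the value of each item heavier than $W$ to zero, and pad with items of value zero so that $n$ is a power of two. Let $L=\lceil\log(n(1+1/\varepsilon))\rceil$. If $L>n$ we use the exact algorithm, so assume $L\le n$. Compute $V=\max_iv(i)$, and output 0 if $V=0$. Note that $V\le\mathrm{opt}$.

We apply Theorem 3 several times to $x=(v,w,W,V)$. A proxy for the forms $2^Lv(i)-aV$, with $0\le a\le2^L$, determines the rounded values $v'(i)=\lfloor2^Lv(i)/V\rfloor$. As in the usual approximation scheme, it suffices to find a feasible set $I$ maximizing $v'$, because then
$$v(I)\ge\mathrm{opt}-nV2^{-L}\ge\mathrm{opt}/(1+\varepsilon).$$

Split the items into consecutive *blocks* of size $2^j$, for each level $j=0,\dots,\log n$. For a block $J$ and $0\le k\le n2^L$, let $\mathcal I_y(J,k)$ be the family of lightest sets $I\subseteq J$ with $v'(I)=k$, where weights are read from the vector $y$. We construct lists $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ and a proxy $y_j$ for each $\Lambda_j$, maintaining this invariant:

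> Every proxy $y$ for $\Lambda_j$ has $\mathcal I_y(J,k)=\mathcal I_x(J,k)$ for all $k$ and all blocks $J$ of level $j$.

For $\Lambda_0$ we take the forms $w(i)$. Now let $J$ have level $j\ge1$ and halves $J',J''$. The *candidate* for $(J,k)$ with split $k'$ is the union of the first members of $\mathcal I_{y_{j-1}}(J',k')$ and $\mathcal I_{y_{j-1}}(J'',k-k')$, if both exist. We obtain $\Lambda_j$ by adding to $\Lambda_{j-1}$ the forms $w(I)-w(I')$, for all pairs $I,I'$ of candidates for the same $(J,k)$.

A proxy $y$ for $\Lambda_j$ is also a proxy for $\Lambda_{j-1}$, so $y$, $y_{j-1}$ and $x$ have the same lightest sets in each half. Under either $y$ or $x$, the lightest sets in $J$ are the unions of lightest sets in the halves, over those splits whose candidate is lightest. Since $y$ and $x$ order the candidates identically, the invariant holds.

Finally, let $I_k$ be the first member of $\mathcal I_{y_{\log n}}([n],k)$, when it exists. A proxy for the forms $w(I_k)-W$ reveals the largest $k$ for which $I_k$ is feasible. We output $v(I_k)$.

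Each of these lists has $2^{O(L)}$ forms. Each is explicit given $v'$ and the earlier proxies, which together have $n^{O(1)}$ bits. So the total time is $O(t+(1+L/t)D\log n)$. Take $t=\min(L,\lceil\sqrt{LD\log n}\rceil)$. □

**Observation 1** *Suppose that at step $i$ a machine could test $n^{O(1)}$ arbitrary polynomials of degree at most $2^i$, chosen freely according to the earlier outcomes. Then subset-sum could be decided in $O(\sqrt n)$ steps, unconditionally. Indeed, our algorithm inspects $x$ only through the products in Eq. (1), which have degree $2^{2t}n^{O(1)}$. It can wait $O(t+\log n)$ steps and then complete one phase per step, and we take $t=\lceil\sqrt n\rceil$. So Theorem 1 cannot be proven from the number and degrees of the tests alone.*

### 3.4 What Stronger Lower Bounds Would Imply

**Corollary 1** *If the permanent has quasi-polynomial-size circuits with integer constants, then $2^{(\log n)^{O(1)}}$ processors can solve knapsack in time $\sqrt n\,(\log n)^{O(1)}$, and approximate it to ratio $1+\varepsilon\le\frac32$ in time $\sqrt{\log(1/\varepsilon)}\,(\log n)^{O(1)}$.*

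*Proof* We argue as in [4]. Evaluating the circuit for the $k\times k$ permanent modulo $2^{k^2}$ gives quasi-polynomial-size Boolean circuits for $\#\mathsf P$. Quasi-polynomials are closed under composition, so by induction every level of $\mathsf{CH}$ has such circuits. In particular, so does the coefficient function of $F_n$.

Sum over all monomials and all assignments to the gates of this last circuit, with a factor that checks every gate. This writes $F_n$ as a Boolean sum of a formula of quasi-polynomial size, and hence as a permanent of quasi-polynomial order. So $F_n$ has quasi-polynomial-size circuits. By depth reduction, Theorem 2 applies with $D=(\log n)^{O(1)}$. □

**Observation 2** *The same proof, with Brent's balancing of formulas [2], turns polynomial-size integer formulas for the permanent into an $O(\sqrt{n\log n})$-time algorithm on polynomially many processors. Thus a proof of any asymptotically larger time bound in Theorem 1(1) would also be a proof that no such formulas exist.*

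**Corollary 2** *Let $\gamma>0$. Suppose that, for all large $n$, no machine with $2^{n^\gamma}$ processors solves knapsack on $n$ items in time $n^{1/2+\gamma}$. Then $F_n$ requires circuits of size $2^{n^{\Omega(1)}}$ over $\mathbb Q$. The same follows if, for all large $n$ and some $\varepsilon=\varepsilon(n)\le\frac12$, no such machine achieves ratio $1+\varepsilon$ in time $n^\gamma\sqrt{\log(1/\varepsilon)}$.*

*Proof* If $F_n$ has a circuit of size $2^{n^{\gamma/3}}$ for a large $n$, then it has a formula of depth $n^{\gamma/2}$. Theorem 2 then contradicts either hypothesis. □

This is the kind of hardness from which Kabanets and Impagliazzo [8] derive deterministic quasi-polynomial-time identity testing.

## 4 Lower Bounds Past the Square Root

A machine can equally well be run on real numbers. We feed it inputs that are affine functions of one real parameter $\lambda$. Call an open interval *$s$-stable* if all branch outcomes in the first $s$ steps are the same for every $\lambda$ in the interval. On such an interval, each register holds, after $s$ steps, a fixed polynomial in $\lambda$ of degree at most $2^s$.

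### 4.1 Counting Stable Intervals

Cutting at the zeros of every tested polynomial gives $2^{O(T^2+T\log P)}$ intervals after $T$ steps. We improve the term $T^2$ using a classical criterion, which goes back to Pólya [14]; see also [12].

**Lemma 3** *Let $E$ be a $d$-dimensional space of real polynomials of degree at most $\Delta$. There is a set $Z$ of at most $d^2\Delta$ points such that every non-zero $f\in E$ has at most $d-1$ zeros in any interval disjoint from $Z$.*

*Proof* Take a basis $f_1,\dots,f_d$, and let $\mathrm{Wr}_j=\det(f_i^{(k-1)})_{i,k\le j}$ be the Wronskian of its first $j$ members. These are linearly independent polynomials, so $\mathrm{Wr}_j$ is a non-zero polynomial. Its degree is at most $j\Delta$. Let $Z$ consist of the real zeros of $\mathrm{Wr}_1,\dots,\mathrm{Wr}_d$.

We show by induction on $d$ that, for any smooth functions whose Wronskians $\mathrm{Wr}_1,\dots,\mathrm{Wr}_d$ have no zero in an interval, a combination $f=\sum_jc_jf_j$ with $d$ zeros there is trivial. For $d=1$ this is clear.

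For $d>1$, put $g_j=(f_{j+1}/f_1)'$. The Wronskian of $g_1,\dots,g_j$ equals $\mathrm{Wr}_{j+1}/f_1^{j+1}$, which has no zero. By Rolle's theorem, $(f/f_1)'=\sum_jc_{j+1}g_j$ has at least $d-1$ zeros. The induction hypothesis gives $c_2=\dots=c_d=0$, and then $c_1=0$ as well. □

What matters is that one set $Z$ serves the entire space. We can therefore cut at $Z$ before knowing which polynomials the machine will choose to test.

**Theorem 4** *Consider $T$ steps of a machine with $P$ processors, and let $Q=PT+2$. For every integer $\tau\ge1$, removing finitely many points divides the real line into $N$ intervals, all $T$-stable, where*
$$\log N\le\Big\lceil\frac T\tau\Big\rceil\big(T+1+3\cdot2^\tau\log Q\big).$$

*Proof* The whole line is 0-stable, so it suffices to apply the following claim $\lceil T/\tau\rceil$ times.

*Claim* Let $s<T$ and $s'=\min(T,s+\tau)$. Every $s$-stable interval $J$ can be cut into at most $2^{T+1}Q^{3\cdot2^\tau}$ intervals that are $s'$-stable.

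Let $E_0$ be the real span of $1$, $\lambda$, and the at most $Ps$ polynomials computed on $J$ in the first $s$ steps. Define
$$E_{i+1}=\operatorname{span}\{fg:f,g\in E_i\}.$$
Since $1\in E_i$, we have $E_i\subseteq E_{i+1}$. Also $\dim E_i\le Q^{2^i}$, and the members of $E_i$ have degree at most $2^{s+i}$. By induction on $i$, on any $(s+i)$-stable subinterval of $J$, all registers hold members of $E_i$ after step $s+i$. This is true whichever branches were taken.

First cut $J$ at the points given by Lemma 3 for each $E_i$ with $i<s'-s$. The number of resulting intervals is at most
$$1+2^T\sum_{i<\tau}Q^{2^{i+1}}\le2^{T+1}Q^{2^\tau}.$$

Now follow the computation one step at a time. On each current interval, step $s+i+1$ tests at most $P$ polynomials, all in $E_i$. A test of the zero polynomial has a constant outcome. Every other tested polynomial has fewer than $Q^{2^i}$ zeros in the interval, by Lemma 3. Cutting at these zeros gives at most $PQ^{2^i}\le Q^{2^{i+1}}$ subintervals, each $(s+i+1)$-stable.

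Over all $i<\tau$, these steps multiply the number of intervals by at most $Q^{2^{\tau+1}}$. This proves the claim. □

**Observation 3** *The proof still works if the constants are arbitrary reals, and if in one step a processor may evaluate any polynomial of degree two in all the registers.*

### 4.2 Hardness of Subset-Sum and of Approximation

For an integer $2^n\le W<2^{n+1}$, let $X_W$ be the instance with capacity $W$ and
$$v(i)=w(i)=2^i,\qquad i\in[n].$$
Its subset sums are exactly the non-negative even numbers below $2^{n+1}$. So $\mathrm{opt}=W$ if $W$ is even, and $\mathrm{opt}=W-1$ if $W$ is odd.

**Theorem 5** *Let $n$ be large enough, let $n\le P\le2^{\sqrt n}$, and put $\tau=\lfloor\log(2\sqrt n/\log P)\rfloor$. A machine with $P$ processors that runs for $T\le\sqrt{n\tau}/40$ steps decides subset-sum correctly on at most a fraction $\frac12+2^{-n/2}$ of the instances $X_W$.*

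*Proof* We have $1\le\tau\le\log n$ and $T\le n\le P$. Hence $Q\le P^3$, and $2^\tau\log Q\le6\sqrt n$. Apply Theorem 4 with $\lambda=W$. For large $n$ it gives
$$\log N\le\Big(\frac1{40}\sqrt{\frac n\tau}+1\Big)\cdot19\sqrt{n\tau}\le\frac n2 .$$

Group the capacities into $2^{n-1}$ pairs $\{2j,2j+1\}$. If the segment $[2j,2j+1]$ contains no cut point, the machine gives the same answer on both instances, and so errs on one of them. Fewer than $N$ of these segments contain a cut point. The machine is therefore correct on at most $2^{n-1}+2^{n/2}$ of the $2^n$ instances. □

By averaging over the random choices, the same time bound holds for randomized machines with bounded error.

*Proof of Theorem 1* For $P=\lfloor2^{n^{1/2-\gamma}}\rfloor$ we have $\tau\ge\gamma\log n$, so Theorem 5 gives the first part.

For the second part, take $n=\lfloor\ell\rfloor-1$, so that $W<1/\varepsilon$ in every $X_W$. If $W$ is odd, an approximation to ratio $1+\varepsilon$ is at most $W-1$. If $W$ is even, it is at least $W/(1+\varepsilon)>W-1$. Thus $O(1)$ further steps decide subset-sum on $X_W$. Since $\ell^{1/2-\gamma}\le n^{1/2-\gamma/2}$ for large $\ell$, Theorem 5 applies with $\tau\ge\frac\gamma2\log n$. □

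The case $\tau=1$ covers the largest numbers of processors in Theorem 5. The same reduction then gives the following bound, which is directly comparable with [3, Corollary 5].

**Corollary 3** *For some constant $a$ and all small enough $\varepsilon$, approximating knapsack to ratio $1+\varepsilon$ with $2^{(\log\frac1\varepsilon)^{1/2}/a}$ processors takes more than $(\log\frac1\varepsilon)^{1/2}/a$ steps in Mulmuley's model.*

## 5 Open Problems

We have not closed the gap between lower bounds and unconditional algorithms. Corollaries 1 and 2 show what further progress from below would entail. Two smaller questions seem more approachable.

First, our gain over the square root fades as $\log P$ approaches $\sqrt n$. Does the bound $\Omega(\sqrt{n\log n})$ still hold with $2^{\sqrt{n/\log n}}$ processors?

Second, Theorem 4 concerns a single parameter, whereas Mulmuley's lower bound for the decision version of maximum flow uses several. Is there an analogue of Theorem 4 for any constant number of parameters? Multiplicity estimates such as those of [7] might take the place of Lemma 3.

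## References

1. Alon, N., Goldreich, O., Håstad, J., Peralta, R.: Simple constructions of almost k-wise independent random variables. Random Struct. Algorithms **3**(3), 289–304 (1992)
2. Brent, R.P.: The parallel evaluation of general arithmetic expressions. J. ACM **21**(2), 201–206 (1974)
3. Buhrman, H., Loff, B., Torenvliet, L.: Hardness of approximation for knapsack problems. Theory Comput. Syst. **56**, 372–393 (2015)
4. Bürgisser, P.: On defining integers and proving arithmetic circuit lower bounds. Comput. Complex. **18**(1), 81–103 (2009)
5. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**(1), 49–65 (1987)
6. Grigoriev, D.: Topological complexity of the range searching. J. Complex. **16**(1), 50–53 (2000)
7. Gabrielov, A., Khovanskii, A.: Multiplicity of a Noetherian intersection. In: Geometry of Differential Equations, AMS Transl. Ser. 2, vol. 186, pp. 119–130 (1998)
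8. Kabanets, V., Impagliazzo, R.: Derandomizing polynomial identity tests means proving circuit lower bounds. Comput. Complex. **13**, 1–46 (2004)
9. Kane, D.M., Lovett, S., Moran, S.: Near-optimal linear decision trees for k-SUM and related problems. J. ACM **66**(3) (2019)
10. Koiran, P., Perifel, S.: VPSPACE and a transfer theorem over the reals. In: Proceedings of the 24th STACS, pp. 417–428 (2007)
11. Koiran, P., Perifel, S.: Interpolation in Valiant's theory. ArXiv:0710.0360 (2007)
12. Koiran, P., Portier, N., Tavenas, S.: A Wronskian approach to the real τ-conjecture. J. Symb. Comput. **68**, 195–214 (2015)
13. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**(4), 1460–1509 (1999)
14. Pólya, G.: On the mean-value theorem corresponding to a given linear homogeneous differential equation. Trans. Am. Math. Soc. **24**, 312–324 (1922)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
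16. Seiller, T., Pellissier, L., Léchine, U.: Unifying lower bounds for algebraic machines, semantically. ArXiv:1811.06787
17. Sen, S.: The hardness of speeding-up knapsack. Technical report, BRICS (1998)
18. The permanent in the squarefree Nullsack and Knapsack polynomials. ArXiv:2612.15716 (2026)
19. Valiant, L.G.: Completeness classes in algebra. In: Proceedings of the 11th STOC, pp. 249–261 (1979)
20. Valiant, L.G.: The complexity of computing the permanent. Theor. Comput. Sci. **8**(2), 189–201 (1979)
21. Valiant, L.G., Skyum, S., Berkowitz, S., Rackoff, C.: Fast parallel computation of polynomials using few processors. SIAM J. Comput. **12**(4), 641–644 (1983)
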